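\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{myth}{Theorem}
\newtheorem{mylem}[myth]{Lemma}
\newtheorem{mycor}[myth]{Corollary}
\newtheorem*{defi}{Definition}
\newcommand{\dk}{\boldsymbol{\bot}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\indi}{\mathbf{1}}

\title{Online Selective Classification with Limited Feedback\\ and Fallible Competitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online selective classification when labels are revealed only upon abstention. Gangrade, Kag, Cutkosky and Saligrama showed that over $T$ rounds, a learner can stay within $R$ abstentions of the best \emph{error-free} member of a class of $N$ classifiers while making $\tilde O(NT/R)$ mistakes. They left open what happens when the competitor may err.

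We answer this for every finite class. If the competitor may make $k$ mistakes, then the minimax number of mistakes against adaptive adversaries is of order $k\min\{d,\log\frac{T}{R+k}\}+T/R$, up to a factor $\log(NT)$ on the last term. Here $d$ is the eluder dimension of the regions on which the classifiers predict. For large $k$ we obtain the exact leading constant on either side of the minimum. For rich classes we also determine the cost of competing at all values of $k$ at once, with any prescribed regret for each.
\end{abstract}

\section{Introduction}

Consider a small on-device model that must either answer a request itself or forward it to an expensive and reliable service. Forwarding is the only way to learn the right answer. The designer has a collection of candidate rules, each of which answers some requests and forwards the rest, and wants to forward about as rarely as the best accurate rule. In practice, every rule that answers a useful share of the requests is sometimes wrong.

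Gangrade, Kag, Cutkosky and Saligrama \cite{GKCS} formalised this problem as online selective classification with limited feedback. Their main result \cite[Thm.~2]{GKCS} is that, for a class of $N$ selective classifiers and an adaptive adversary, exploring at rate $p$ gives about $pT$ excess abstentions and at most $9N\log(2N/\delta)/p$ mistakes with probability $1-\delta$. The competitor in that theorem must make no mistakes at all. A single error by each non-trivial rule leaves only the rule that always abstains, and this is what happens in their experiments. They ask whether both regrets can be kept small against competitors that make up to $\varepsilon T$ mistakes, and whether one can adapt to the competitor's mistake rate.

We extend their theorem to competitors with any number $k$ of mistakes, and give matching lower bounds class by class. Let $\MM(k,R)$ be the least worst-case expected number of mistakes compatible with $R$ expected excess abstentions. Theorem~\ref{thm:main} shows that for every finite class,
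\[
k\min\Big\{d,\log\frac{T}{R+k}\Big\}+\frac TR
\;\lesssim\;\MM(k,R)\;\lesssim\;
k\min\Big\{d,\log\frac{T}{R+k}\Big\}+\frac{T\log(NT)}R,
\]
where $d\le N-1$ depends only on where the classifiers abstain. The cost of limited feedback is thus additive, and is logarithmic in $N$ for every $k$, where the earlier bound at $k=0$ was linear in $N$. The competitor's mistakes are amplified by the factor $\min\{d,\log\frac T{R+k}\}$, and the leading constant is $1$ on either side of this minimum. In particular, both regrets can be made sublinear at all error rates $\varepsilon$ if and only if $d=1$.

On adaptation, Theorem~\ref{thm:profile} considers a separate abstention allowance $R_k$ for each $k\le K$. For rich classes, the minimax number of mistakes is an explicit integral of these allowances, up to an additive $O(K+T\log(NT)/R_0)$. One consequence is that not knowing $k$ can cost a doubly logarithmic factor.

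\subsection{Related Work}

The model is that of \cite{GKCS}, and to our knowledge theirs are the best published adversarial guarantees for it. Besides the theorem above, they give a scheme based on a fixed mixture of abstention and mistake losses. It has logarithmic dependence on $N$, but a symmetric rate of $T^{2/3}$. All of their guarantees concern error-free competitors. We use their ideas of mixed losses and versioning, and, as they do, the exploratory coin of label-efficient prediction \cite{CLS}.

A limit on the competitor's total mistakes is a long-term constraint. Mannor, Tsitsiklis and Yu \cite{MTY} showed that the best constrained action in hindsight is unattainable in general, and logarithmic losses are known for online knapsack \cite{ZCL} and adversarial bandits with knapsacks \cite{ISSS}. The closest result is due to Sarkar, Mukhopadhyay and Sinha \cite{SMS}, who build on \cite{SV}. For online convex optimisation with a budget $B$, they obtain $O(\sqrt T)$ regret while consuming $O(B\log T)+\tilde O(\sqrt T)$, and they give lower bounds. So the appearance of a logarithmic factor is not new. Neither is our device of raising a multiplier with the learner's own consumption, and charging the competitor at its final value. In those works, however, the learner observes what it consumes, whereas ours never sees a mistake that it makes. Our contributions are the treatment of this feedback over the full range of $R$, the characterisation for each class, the leading constants, and the formula for all budgets at once. The lower bound uses a sequence of improving offers, as is standard in online knapsack and booking problems \cite{ZCL,BQ,ISSS}.

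Our second scheme combines versioning with a specialist (sleeping experts) update \cite{FSSW}. Its analysis uses the counting argument of Russo and Van Roy \cite{RVR}, for the combinatorial form of the eluder dimension discussed in \cite{LKFS}.

Mistakes have been traded against abstentions under full feedback \cite{SZB,ZC}, including on non-realisable data, but against competitors that never abstain. Apple tasting \cite{HLL,CM} has one-sided feedback like ours, with total mistakes as its objective. Work on adversarial injections \cite{YB,BEGNY} charges abstentions on i.i.d.\ clean rounds, rather than comparing with a selective classifier.

\section{Setting, and Problem Formulation}

\textbf{Setup} Let $\mathcal X$ be a feature space and $\mathcal Y$ a set of at least two labels. The class $\F$ consists of $N\ge2$ functions $\mathcal X\to\mathcal Y\cup\{\dk\}$, where $\dk$ denotes abstention. As in \cite{GKCS}, it contains $f_{\dk}\equiv\dk$, and the horizon $T$ is known. Logarithms are natural, and $\lesssim$, $O$ and $\Theta$ hide universal constants.

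\medskip\noindent
\textbf{The Game} In round $t$ the adversary picks $(X_t,Y_t)$, possibly at random and depending on the entire past. The learner sees $X_t$ and plays $\widehat Y_t\in\mathcal Y\cup\{\dk\}$. It is shown $Y_t$ only if $\widehat Y_t=\dk$. Let $\mathscr G_{t-1}$ be generated by everything in the first $t-1$ rounds together with $(X_t,Y_t)$, and write $\E_t=\E[\,\cdot\mid\mathscr G_{t-1}]$.

\medskip\noindent
\textbf{Performance Metrics} Let $A_t$ and $M_t$ count the rounds $i\le t$ with $\widehat Y_i=\dk$ and with $\widehat Y_i\notin\{\dk,Y_i\}$, respectively. For $f\in\F$, set
\[
a_t^f=\indi\{f(X_t)=\dk\},\quad m_t^f=\indi\{f(X_t)\notin\{\dk,Y_t\}\},\quad
A_t^f=\sum_{i\le t}a_i^f,\quad M_t^f=\sum_{i\le t}m_i^f .
\]
The benchmark with mistake budget $k$ is
\[ A_T^*(k):=\min\{A_T^f: f\in\F,\ M_T^f\le k\}. \]
The benchmark of \cite{GKCS} is $A_T^*(0)$.

\medskip\noindent
\textbf{Solution Concept} We allow a different abstention regret for each budget.

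\begin{defi}[Minimax mistakes]
A \emph{profile} is a sequence $\RR=(R_0,\dots,R_K)$ with $0\le K\le T$ and $1\le R_0\le\dots\le R_K\le T/2$. A learner \emph{meets} $\RR$ if $\E[A_T-A_T^*(k)]\le R_k$ for every $k\le K$ and every adversary. We let $\MM(\RR)$ be the infimum, over such learners, of the supremum of $\E[M_T]$ over adversaries. For the constant profile $R_0=\dots=R_k=R$ we write $\MM(k,R)$.
\end{defi}

Since $A_T^*(k)$ is non-increasing in $k$, the constant profile imposes just the requirement $\E[A_T-A_T^*(k)]\le R$. The structure of the class enters through the following quantity.

\begin{defi}[Eluder dimension of the prediction regions]
A \emph{staircase} is a sequence $(x_1,f_1),\dots,(x_n,f_n)$ in $\mathcal X\times\F$ such that $f_j(x_j)\ne\dk$ for all $j$, and $f_j(x_i)=\dk$ for all $i<j$. We let $d$ be the largest length of a staircase.
\end{defi}

The points of a staircase are distinct, and so are its functions. Hence $1\le d\le\min(N-1,|\mathcal X|)$. We have $d=1$ exactly when all members of $\F\setminus\{f_{\dk}\}$ predict on the same set. If the prediction regions are distinct and nested, as when one thresholds a confidence score, then $d=N-1$.

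\section{The Adversarial Case}\label{sec:adv}

We give two schemes, and then a lower bound showing that together they are optimal. Throughout, $\delta\in(0,1)$ and $L:=\log(8N/\delta)$, so that $L>2$.

\subsection{Pricing Mistakes}

Fix a profile, write $R=R_0$, and define
\[
H(s):=\max_{k\le K}\frac{k}{s+R_k},\qquad h(s):=\min\{1,H(s)\},\qquad \I(\RR):=\int_0^Th(s)\,ds .
\]
To motivate the scheme, imagine running exponential weights on the loss $a_t^f+\lambda_tm_t^f$ with a non-decreasing price $\lambda_t$, and ignore its regret. Then $A_t-A_t^f\le\lambda_tM_t^f-s$, where the \emph{credit} $s$ is the total price of the learner's own mistakes. The highest price that respects the profile is $1/H(s)$, and at this price a unit of credit costs $H(s)$ mistakes. Replacing an abstention by a guess also earns a unit of credit, for at most one mistake. Comparison with $f_{\dk}$ gives $s\le T$, which suggests $\I(\RR)$ mistakes in all.

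The difficulty is to keep this bound when prices can only be charged on exploratory rounds. We include the current round's abstentions in the weights, which removes their second-order cost. We also spend part of the credit on faster exploration and a smaller learning rate, which makes the estimation errors summable over the scales of $s$. Concretely, let
\[
\sigma=\max\Big\{0,\max_{k\le K}(2k-R_k)\Big\},\qquad S=R+\sigma,\qquad u(s)=\frac{\max(s,\sigma)+R}{S}\ge1,
\]
and, with $u=u(s)$, define the following functions of $s$:
\begin{equation}\label{eq:par}
p=\min\Big\{1,\frac{Ru^{3/4}}{16T}\Big\},\quad
\eta=\frac{8L}{Su^{1/2}},\quad
q=\begin{cases}1&s<\sigma\\(1+u^{-1/4})H(s)&s\ge\sigma\end{cases},\quad
\lambda=\frac1{q+\eta/p}.
\end{equation}
The penalty and the credit for an observed mistake are $\nu=\eta^{-1}\log(1+\eta\lambda/p)$ and $g=(p/\lambda+\eta)^{-1}$. A subscript $t$ on any of these functions means evaluation at $s_t$.

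\begin{algorithm}[ht]
\caption{\textsc{priced-hedge}}\label{alg:price}
\begin{algorithmic}[1]
\State \textbf{Inputs}: $\F$, profile $\RR$, confidence $\delta$. \textbf{Initialise}: $s_1\gets0$, and $P_0^f\gets0$ for all $f$.
\For{$t\in[1:T]$}
\State Observe $X_t$, and set $\pi_t^f\propto\exp(-\eta_t(A_t^f+P_{t-1}^f))$.
\State Independently sample $f_t\sim\pi_t$ and $C_t\sim\mathrm{Bern}(p_t)$. Set $s_{t+1}\gets s_t$ and $P_t\gets P_{t-1}$.
\If{$C_t=1$}
\State Abstain, observe $Y_t$, and compute $\mu_t=\sum_f\pi_t^fm_t^f$.
\State $s_{t+1}\gets s_t+g_t\mu_t$, and $P_t^f\gets P_{t-1}^f+\nu_tm_t^f$ for all $f$.
\ElsIf{$s_t<\sigma$ and $f_t(X_t)=\dk$}
\State Guess an arbitrary label, and set $s_{t+1}\gets s_t+1$.
\Else
\State Play $f_t(X_t)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The learning rate is random and decreasing. All of our deviation bounds come from the following maximal inequality, shown in \S\ref{app:max}.

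\begin{mylem}\label{lem:max}
Let $(D_t^f)_{t\ge0}$ be at most $N$ processes adapted to $(\mathscr G_t)$, with $D_0^f=0$. Let $\eta_1\ge\eta_2\ge\dots>0$ be predictable, with $\eta_1$ deterministic. Suppose that $\E_t\sum_fe^{\eta_tD_t^f}\le\sum_fe^{\eta_tD_{t-1}^f}$ for all $t\ge 1$. Then, with probability at least $1-\delta/4$,
\[ D_t^f\le\frac{L+\log(\eta_1/\eta_t)}{\eta_t}\qquad\text{for all $t\ge1$ and all $f$.} \]
\end{mylem}

Four applications of the lemma give the following result, proved in \S\ref{app:price}.

\begin{myth}\label{thm:price}
If $R_0\ge8L$, then against any adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:price} satisfies
\begin{align*}
A_T-A_T^*(k)&\le R_k\quad\text{for all }k\le K,\\
M_T&\le\I(\RR)+23K+2880\,TL/R_0 .
\end{align*}
For the constant profile with $K=k$ and $R+k\le T/2$, we have $\I(\RR)\le k\log\frac T{R+k}+2k$.
\end{myth}

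With $K=0$ and $R=pT$, the mistake bound is $O(\log(N/\delta)/p)$. This improves the order of \cite[Thm.~2]{GKCS} by a factor of $N$. The condition $R_0\ge8L$ is harmless: if it fails, the mistake bound exceeds $T$, and a learner that never abstains satisfies both conclusions.

\subsection{A $d$-dependent Scheme}

When $d$ is small, it is better to predict whenever some classifier that may still be within budget predicts. Call such classifiers \emph{awake}. Algorithm~\ref{alg:spec} aggregates the awake classifiers so that, for each $f$, the learner makes about $k$ mistakes at most over the rounds in which $f$ is awake. The learner's mistakes can then be sorted into about $k$ staircases. The details are in \S\ref{app:spec}.

\begin{algorithm}[ht]
\caption{\textsc{versioned-specialists}}\label{alg:spec}
\begin{algorithmic}[1]
\State \textbf{Inputs}: $\F,k,R,\delta$, and $\theta\in(0,1/2]$.
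\State \textbf{Initialise}: $p\gets R/(4T)$, $b\gets(1+\theta)pk+L/\theta$, and $w^f\gets1$ for all $f$.
\For{$t\in[1:T]$}
\State $\mathcal V_t\gets\{f:\sum_{i<t}C_im_i^f\le b\}$, and $\W_t\gets\{f\in\mathcal V_t:f(X_t)\ne\dk\}$.
\State Toss $C_t\sim\mathrm{Bern}(p)$. If $\W_t\ne\varnothing$, independently sample $f_t\sim\pi_t$, where $\pi_t^f\propto w^f\indi\{f\in\W_t\}$.
\State Abstain if $C_t=1$ or $\W_t=\varnothing$. Otherwise play $f_t(X_t)$.
\If{$C_t=1$ and $\W_t\ne\varnothing$}
\State With $\mu_t=\sum_f\pi_t^fm_t^f$, set $w^f\gets w^f(1-\theta m_t^f)/(1-\theta\mu_t)$ for all $f\in\W_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{myth}\label{thm:spec}
If $2L\le R\le T/2$, then against any adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:spec} satisfies
\[
A_T-A_T^*(k)\le R\qquad\text{and}\qquad M_T\le d\Big((1+5\theta)k+\frac{36\,TL}{\theta R}\Big).
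\]
The same bounds hold for a run of fewer than $T$ rounds with the same parameters.
\end{myth}

\subsection{The Minimax Trade-off}

For the lower bound, the adversary walks up a staircase. It shows each point $x_j$ for longer than the last, and with less label noise. The classifier $f_j$ abstained on all earlier points, so its budget is intact when $x_j$ first appears. Since $f_j$ may turn out to be the competitor, the learner must keep pace with it, and so pays at every step. This is quantified in \S\ref{app:low}, and is combined with the two schemes in \S\ref{app:main} to give our main result.

\begin{myth}\label{thm:main}
Let $k\ge0$ be an integer, $R\ge2$, and $R+k\le T/2$. Write
\[ \Lambda=\log\frac T{R+k},\qquad \Gamma=\frac{T\log(NT)}R . \]
The following hold for every class $\F$.
\begin{enumerate}
\item[(a)] $k\min\{d,\Lambda\}+T/R\ \lesssim\ \MM(k,R)\ \lesssim\ k\min\{d,\Lambda\}+\Gamma$.
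\item[(b)] $\MM(k,R)\le k\Lambda+O(k+\Gamma)$, and $\MM(k,R)\le d\big(k+O(\sqrt{k\Gamma}+\Gamma)\big)$.
\item[(c)] $\MM(k,R)\ge(1-o(1))\,kd\,(1-e^{-\Lambda/d})$ as $\Lambda\to\infty$, uniformly in the class and the other parameters.
\end{enumerate}
In particular, suppose that $\Lambda\to\infty$ and $\Gamma=o(k)$. Then $\MM(k,R)=(1+o(1))\,kd$ if $d=o(\Lambda)$, and $\MM(k,R)=(1+o(1))\,k\Lambda$ if $\Lambda=o(d)$.
\end{myth}

\noindent\textbf{Constant error rates} Fix $\F$ and let $k=\lfloor\varepsilon T\rfloor$. Part (b) with $R=T^{2/3}$, and part (c), answer the question of \cite{GKCS} on competitors with a given error rate.

\begin{mycor}
If $d=1$, then for every $\varepsilon<1/2$ some learner has $\E[A_T-A_T^*(k)]\le T^{2/3}$ and $\E[M_T]\le k+\tilde O(T^{2/3})$. If $d\ge2$ and $\varepsilon>0$ is below a universal constant, then any learner with $o(T)$ abstention regret makes at least $\frac32\varepsilon T$ expected mistakes against some adversary, for all large $T$.
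\end{mycor}

\noindent\textbf{Role of the feedback} The lower bounds that scale with $k$ use oblivious adversaries, and remain valid if every label is revealed. So once $k\ge\Gamma$, limited feedback costs at most a constant factor.

\section{Adapting to the Competitor's Mistakes}

A learner that does not know the right budget may ask for small regret against accurate classifiers, and accept larger regret against less accurate ones. Theorem~\ref{thm:price} handles every such request. For rich classes, such as $\lceil2\log^2T\rceil+1$ distinct thresholds of a confidence score, its leading term is exact for every profile.

\begin{myth}\label{thm:profile}
Suppose that $d\ge2\log^2T$. For every profile with $R_0\ge2$,
\[
\max\Big\{\I(\RR)-71K,\ \frac K8\Big\}\ \le\ \MM(\RR)\ \le\ \I(\RR)+23K+O\Big(\frac{T\log(NT)}{R_0}\Big).
\]
\end{myth}

For example, by Theorem~\ref{thm:main}, a learner that knows $k$ can attain regret $Te^{-B/k}$ with $O(B)$ mistakes, down to the floor set by exploration. It cannot do so for all $k$ together.

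\begin{mycor}\label{cor:adapt}
Let $d\ge2\log^2T$, and let $B$ be an integer with $T\log(NT)/R\le B\le R$. Set $R_0=R$, and $R_k=\max\{R,Te^{-B/k}\}$ for $1\le k\le B$. If $T/R$ exceeds a universal constant, then $\MM(k,R_k)\lesssim B$ for each $k\le B$, while
\[ \MM(\RR)=\Theta\big(B\log\log(T/R)\big). \]
\end{mycor}

Both statements are proved in \S\ref{app:main}.

\section{Discussion}

Allowing the competitor to err changes the problem in a specific way. Exploration still costs about $T/R$ mistakes, and each mistake of the competitor costs the learner about $\min\{d,\Lambda\}$ more. Two gaps remain. The exploration term is determined here only up to a factor $\log(NT)$. And when $d$ and $\Lambda$ are comparable, the leading constants in Theorem~\ref{thm:main} differ by a factor of up to $e/(e-1)$.

Gangrade et al.\ also suggest competing with the classifier that makes the fewest mistakes, with ties broken by abstentions. This is a new benchmark only if $f_{\dk}\notin\F$, and then an example in the style of \cite{MTY} rules it out. Let $\F=\{f,g\}$ with $f(x)=f(x')=1$, $g(x)=\dk$ and $g(x')=2$. Show $x$ for $T/2$ rounds with uniform labels in $\{1,2\}$, and let $v$ be the learner's expected number of predictions in these rounds. Then show $x'$ for $T/2$ rounds with a fixed label. If that label is $2$, the competitor is $g$ and the expected excess mistakes are at least $v/2$. If it is $1$, the competitor is $f$ and the expected excess abstentions are at least $T/2-v$. One of these is at least $T/6$. Profiles provide a form of adaptation that is attainable.

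\appendix

\section{A Maximal Inequality for Decreasing Learning Rates}\label{app:max}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $\Psi_t(\eta)$ be the average of $e^{\eta D_t^f}$ over $f$. Put $\eta_0=\eta_1$ and $Z_t=\eta_t(1+\Psi_t(\eta_t))$, so that $Z_0=2\eta_1$. Let $r=\eta_t/\eta_{t-1}\in(0,1]$. The hypothesis and the inequality $x^r\le rx+1-r$ give
\[
\E_tZ_t\le\eta_t\big(1+\Psi_{t-1}(\eta_t)\big)\le\eta_{t-1}\big(r(2-r)+r^2\Psi_{t-1}(\eta_{t-1})\big)\le Z_{t-1}.
\]
Thus $Z$ is a non-negative supermartingale. By Ville's inequality, $\sup_tZ_t\le8\eta_1/\delta$ with probability at least $1-\delta/4$. The claim follows since $Z_t\ge\eta_te^{\eta_tD_t^f}/N$.
\end{proof}

We record two facts that both analyses use. First, if $C_t$ is conditionally $\mathrm{Bern}(p_t)$, then $\E_te^{C_t-2p_t}\le1$. So by Lemma~\ref{lem:max}, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:coins}
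\sum_{i\le t}C_i\le2\sum_{i\le t}p_i+L\qquad\text{for all }t.
\end{equation}
The second fact relates the learner's mistakes to what it observes when exploring.

\begin{mylem}\label{lem:sample}
Let $m\sim\mathrm{Bern}(\mu)$ and $C\sim\mathrm{Bern}(p)$ be independent. Let $0<\beta\le p/4$ and $\kappa=(1+4\beta/p)/p$. Then $\E e^{\beta(m-\kappa C\mu)}\le1$.
\end{mylem}
\begin{proof}
By concavity, $1-e^{-\beta\kappa\mu}\ge\mu(1-e^{-\beta\kappa})$. So the expectation is at most $\exp\big(\mu(e^\beta-1)-p\mu(1-e^{-\beta\kappa})\big)$. Since $1/(1+x)\le1-x/2$ on $[0,1]$, we have $1/\kappa\le p-2\beta$. Using $1-e^{-x}\ge x/(1+x)$,
\[
p(1-e^{-\beta\kappa})\ge\frac{p\beta}{1/\kappa+\beta}\ge\frac{p\beta}{p-\beta}\ge\frac\beta{1-\beta}\ge e^\beta-1.\qedhere
\]
\end{proof}

\section{Analysis of \textsc{priced-hedge}}\label{app:price}

This section proves Theorem~\ref{thm:price}. Write $G=TL/R$. For $s\ge\sigma$ we have $H(s)\le1/2$, and so $q(s)\le1$. It follows that $q$ and $\eta$ are non-increasing in $s$, while $p$ and $\lambda$ are non-decreasing. Also, either $\sigma=0$ and $S=R$, or $\sigma>0$ and $S\le2K$. In both cases $S\le2T$.

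Define $\mu_t=\sum_f\pi_t^fm_t^f$ on every round, and let $o_t$ indicate that round $t$ is a guess. Then
\[ \Delta_t:=s_{t+1}-s_t=C_tg_t\mu_t+o_t\ge0 . \]

\subsection{Four Deviation Bounds}

Since $u_1=1$ and $L\ge2$, the bound of Lemma~\ref{lem:max} for the rates in \eqref{eq:par} satisfies
\[
\frac{L+\log(\eta_1/\eta_t)}{\eta_t}=\frac{Su_t^{1/2}}8\Big(1+\frac{\log u_t}{2L}\Big)\le\frac{Su_t^{3/4}}8 .
\]
First consider
\[ D_t^f=\sum_{i\le t}\big(a_i^{f_i}+C_ig_i\mu_i\big)-A_t^f-P_t^f . \]
The sum does not depend on $f$. So with $W=\sum_fe^{\eta_tD_{t-1}^f}$ and $W'=\sum_fe^{\eta_t(D_{t-1}^f-a_t^f)}$, we have $\pi_t^f=e^{\eta_t(D_{t-1}^f-a_t^f)}/W'$. The definitions of $\nu$ and $g$ give $1-e^{-\eta\nu}=\eta g$. Therefore
\[
\sum_fe^{\eta_tD_t^f}=W'e^{\eta_ta_t^{f_t}}\cdot e^{\eta_tC_tg_t\mu_t}(1-\eta_tC_tg_t\mu_t)\le W'e^{\eta_ta_t^{f_t}} .
\]
Moreover, $\E_te^{\eta_ta_t^{f_t}}=\sum_f\pi_t^fe^{\eta_ta_t^f}=W/W'$. So Lemma~\ref{lem:max} applies to $D$.

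The lemma also applies to the processes $P_t^f-\sum_{i\le t}\lambda_im_i^f$, because
\[ \E_te^{\eta_t(C_t\nu_t-\lambda_t)}=(1+\eta_t\lambda_t)e^{-\eta_t\lambda_t}\le1 . \]
Next, put $\kappa_t=(1+p_1/p_t)/p_t$. By Lemma~\ref{lem:sample}, Lemma~\ref{lem:max} applies to $\sum_{i\le t}(m_i^{f_i}-\kappa_iC_i\mu_i)$ with the constant rate $p_1/4=R/(64T)$.

Add \eqref{eq:coins}, and use $L\le R/8$ and the monotonicity of $\lambda_t$ and $p_t$. With probability at least $1-\delta$, for all $t\le T$ and $f\in\F$,
\begin{gather}
D_t^f\le\frac{Su_t^{3/4}}8,\qquad P_t^f\le\lambda_tM_t^f+\frac{Su_t^{3/4}}8,\qquad\sum_{i\le t}C_i\le\frac{Ru_t^{3/4}}4,\label{eq:three}\\
\sum_{i\le t}m_i^{f_i}\le\sum_{i\le t}\kappa_iC_i\mu_i+64G.\label{eq:four}
\end{gather}
The rest of the argument is deterministic on this event.

\subsection{Abstentions and Mistakes}

\begin{proof}[Proof of excess abstention bound]
The indicator that the learner abstains in round $i$ is at most $C_i+a_i^{f_i}-o_i$. Summing, and using \eqref{eq:three} and $R\le S$,
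\begin{equation}\label{eq:master}
A_t-A_t^f\le\sum_{i\le t}C_i+D_t^f+P_t^f-s_{t+1}\le\lambda_tM_t^f-s_{t+1}+\frac{Su_t^{3/4}}2 .
\end{equation}
If $s_T<\sigma$, then $u_T=1$ and the learner has abstained only when $C_i=1$. Hence $A_T\le R/4$.

Otherwise, let $M_T^f\le k\le K$ and put $x=u_T^{-1/4}\in(0,1]$. Since $1/\lambda_T\ge q_T\ge(1+x)k/(s_T+R_k)$ and $Su_T=s_T+R\le s_T+R_k$, inequality \eqref{eq:master} gives
\[
A_T-A_T^f\le(s_T+R_k)\Big(\frac1{1+x}+\frac x2\Big)-s_T\le R_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of mistake bound]
We first bound the credit. Taking $f=f_{\dk}$ in \eqref{eq:master} gives $s_{t+1}\le T+Su_t/2$. Now $Su_1=S\le2T$, and $Su_{t+1}=\max(S,s_{t+1}+R)$ with $R\le T/2$. By induction, $Su_t\le3T$ and $s_{t+1}\le5T/2$ for all $t\le T$. In particular, the cap at $1$ in the definition of $p_t$ is never active, and so
\[ p_1/p_t=u_t^{-3/4},\qquad \eta_t/p_t=128\,Gu_t^{-5/4}/S . \]

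Let $F_i=\kappa_i/g_i=(1+u_i^{-3/4})(q_i+2\eta_i/p_i)$. On a guess $q_i=1$, so in every round $\kappa_iC_i\mu_i+o_i\le F_i\Delta_i$. Since $M_t\le\sum_{i\le t}(m_i^{f_i}+o_i)$, inequality \eqref{eq:four} yields
\[ M_t\le64G+\sum_{i\le t}F_i\Delta_i . \]

We compare this sum with an integral. As $\eta_i\le1$ and $g_i\le1/\eta_i$, we have $\Delta_i\le1/\eta_i\le Su_i^{1/2}/16$. Thus every $s\in[s_i,s_{i+1}]$ satisfies
\begin{equation}\label{eq:step} u(s)/u_i\le1+u_i^{-1/2}/16\le17/16 . \end{equation}
We claim that for these $s$,
\begin{equation}\label{eq:claim} (1+u_i^{-3/4})\,q_i\le h(s)+4Ku_i^{-5/4}/S . \end{equation}
If $s_i<\sigma$, then $u_i=1$, the left side equals $2$, and $S\le2K$, so \eqref{eq:claim} holds. If $s_i\ge\sigma$, the left side is at most $(1+3u_i^{-1/4})H(s_i)$. Since every $R_k$ is at least $R$,
\[ h(s)=H(s)\ge H(s_i)\,u_i/u(s)\ge(1-u_i^{-1/4})H(s_i). \]
So the left side exceeds $h(s)$ by at most $4u_i^{-1/4}H(s_i)$, and $H(s_i)\le K/(Su_i)$ proves \eqref{eq:claim}.

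Combining these bounds with $(17/16)^{5/4}<1.1$, we get for $s\in[s_i,s_{i+1}]$ that
\[ F_i\le h(s)+1.1\,(4K+512G)\,u(s)^{-5/4}/S . \]
Finally, $\int_0^\infty u(s)^{-5/4}ds=\sigma+4S\le5S$. Hence, for all $t\le T$,
\begin{equation}\label{eq:mist} M_t\le\int_0^{s_{t+1}}h(s)\,ds+22K+2880\,G . \end{equation}
The mistake bound follows because $\int_T^{5T/2}h\le K\log(5/2)\le K$.

For the constant profile, splitting the integral at $k$ gives $\I(\RR)\le k+k\log\frac{T+R}{k+R}\le k\log\frac T{R+k}+2k$.
\end{proof}

\section{Analysis of \textsc{versioned-specialists}}\label{app:spec}

This section proves Theorem~\ref{thm:spec}. The argument uses only that there are at most $T$ rounds. With probability at least $1-\delta$, the following hold for all $t$ and $f$:
\begin{gather}
\sum_{i\le t}C_i\le2pT+L\le R,\qquad\sum_{i\le t}C_im_i^f\le(1+\theta)pM_t^f+\frac L\theta,\label{eq:s1}\\
\sum_{i\le t:\,f\in\W_i}m_i^{f_i}\le\frac{1+\theta}p\sum_{i\le t:\,f\in\W_i}C_i\mu_i+\frac{4L}{\theta p}.\label{eq:s2}
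\end{gather}
The first is \eqref{eq:coins}. The second is Lemma~\ref{lem:max} with rate $\theta$, since $\E_te^{\theta C_t}\le e^{\theta(1+\theta)p}$. The third is Lemma~\ref{lem:max} with rate $\theta p/4$, whose hypothesis is supplied by Lemma~\ref{lem:sample}. We work on this event.

\begin{proof}[Proof of excess abstention bound]
By \eqref{eq:s1}, any $f$ with at most $k$ mistakes belongs to every $\mathcal V_t$. Such an $f$ abstains whenever $\W_t=\varnothing$. The learner's other abstentions have $C_t=1$, and there are at most $R$ of these.
\end{proof}

\begin{proof}[Proof of mistake bound]
Each update preserves the total weight of $\W_t$, so $w^f\le N$ throughout. Take logarithms, and use $-\log(1-\theta\mu)\ge\theta\mu$ and $-\log(1-\theta)\le\theta(1+\theta)$. This gives
\[
\sum_{t:\,f\in\W_t}C_t\mu_t\le(1+\theta)\sum_{t:\,f\in\W_t}C_tm_t^f+\frac{\log N}\theta\le(1+\theta)(b+1)+\frac L\theta,
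\]
where the last step holds because $f$ leaves the version space once its observed mistakes exceed $b$. Substitute this into \eqref{eq:s2}, and use $\theta\le1/2$ and $L/\theta\ge4$. For every $f$, the number of rounds in which $f\in\W_t$ and the learner errs is then at most
\[ (1+\theta)^3k+\frac{9L}{\theta p}\le(1+5\theta)k+\frac{36\,TL}{\theta R}. \]
Let $Q$ be the integer part of the right side.

We now place the learner's mistakes, in time order, into $Q$ initially empty lists. Suppose the learner errs in round $t$. Then $f_t\in\W_t$, and $f_t\in\mathcal V_i$ for all $i<t$. So $f_t$ was awake in every earlier round $i$ with $f_t(X_i)\ne\dk$, and at most $Q-1$ of those rounds were mistakes of the learner. Hence some list contains only contexts on which $f_t$ abstains. Append $(X_t,f_t)$ to that list. Every list remains a staircase, and therefore $M_T\le dQ$.
\end{proof}

\section{Lower Bounds}\label{app:low}

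\begin{mylem}\label{lem:low}
Let $\RR$ be a profile with $K\ge1$. Then $\MM(\RR)\ge K/8$.

Further, let $n\le d$, let $k_1,\dots,k_n\in[1:K]$, and let $0<\ell_1\le\dots\le\ell_n$ be reals with sum $\ell\le T/2$. Suppose that $\rho_j:=k_j/\ell_j$ is non-increasing, with $\rho_1\le1/2$. Put $z_0=0$ and $z_j=\ell_j-R_{k_j}$. Then
\[ \MM(\RR)\ge\sum_{j=1}^n\rho_j(z_j-z_{j-1})-\frac{4K\ell^2}{T^2}. \]
Both bounds hold even if every label is revealed.
\end{mylem}

\begin{proof}
We begin with the second bound. Fix a learner that meets $\RR$, and a staircase $(x_j,f_j)_{j\le n}$. Generate a stream of $n$ blocks. In block $j$ the context is $x_j$. Its label is $f_j(x_j)$, except that independently with probability $\rho_j$ it is flipped to a fixed other label. The block ends at its $k_j$th flip. Let $\tau_j$ be the time at which this happens, with $\tau_0=0$. The block lengths are independent and negative binomial. The $j$th has mean $\ell_j$ and variance at most $k_j/\rho_j^2\le\ell_j^2$.

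Adversary $j$ follows this stream up to $\tau_j$, and afterwards repeats $(x_j,f_j(x_j))$. The game stops at time $T$. Against this adversary, $f_j$ makes at most $k_j$ mistakes and abstains at most $\tau_{j-1}$ times. Hence
\begin{equation}\label{eq:advj} \E[A_T]\le\E[\tau_{j-1}]+R_{k_j}\qquad\text{against adversary }j. \end{equation}

Now run the learner against adversary $n$. If $\tau_n>T$, extend the run to time $\tau_n$ by predicting $f_j(x_j)$ in all remaining rounds of each block $j$. Let $V_j$ be the number of predictions in block $j$ of the extended run. Adversaries $j$ and $n$ agree up to $\tau_j$, and the extension adds no abstentions. So \eqref{eq:advj} gives
\[ \E[V_1+\dots+V_j]\ge\E[\tau_j]-\E[\tau_{j-1}]-R_{k_j}=z_j . \]
The current block is determined by the past, and any prediction in block $j$ is wrong with conditional probability at least $\rho_j$. With $\rho_{n+1}=0$, summation by parts bounds the expected mistakes of the extended run from below by
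\[
\sum_j\rho_j\E V_j=\sum_j(\rho_j-\rho_{j+1})\E[V_1+\dots+V_j]\ge\sum_j(\rho_j-\rho_{j+1})z_j=\sum_j\rho_j(z_j-z_{j-1}).
\]
At most $K\sum_j\indi\{\tau_j>T\}$ of these mistakes occur after time $T$. Since $\E\tau_j\le T/2$ and $\operatorname{Var}(\tau_j)\le\ell_j\ell$, Chebyshev's inequality gives $\sum_j\mathbb P(\tau_j>T)\le4\ell^2/T^2$. This proves the second bound.

For the first, use adversary $1$ with $k_1=K$ and $\rho_1=K/(2T)\le1/2$. Here $\E[A_T]\le R_K\le T/2$. Markov's inequality for the number of flips gives $\mathbb P(\tau_1<t)\le(t-1)/(2T)$, so $\E\min(\tau_1,T)\ge3T/4$. The learner therefore makes at least $T/4$ predictions up to time $\min(\tau_1,T)$ in expectation. Each is wrong with probability at least $K/(2T)$.
\end{proof}

\section{The Minimax Characterisations}\label{app:main}

For upper bounds, we run the schemes with $\delta=1/(2T)$ and with every allowance reduced by $1$. Guarantees that hold with probability $1-2\delta$ then give the required expected abstention regret, and add at most $1$ to the expected mistakes. The reduction at most doubles $T/R_0$. It increases $\Lambda$ by at most $\log2$, and, since it shifts $h$ by $1$, it increases $\I$ by at most $1$. If the reduced $R_0$ is below $8L$, then $T\lesssim T\log(NT)/R_0$, and the learner that never abstains suffices.

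So in proving upper bounds we may assume that $R=R_0\ge8L$, and argue with probability $1-2\delta$. Note that $G=TL/R\lesssim\Gamma$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of upper bounds]
Part (b) follows from Theorem~\ref{thm:price}, and from Theorem~\ref{thm:spec} with $\theta=\min\{1/2,\sqrt{G/k}\}$ (read as $1/2$ if $k=0$). Since $\Lambda\ge\log2$, we also have $\MM(k,R)\lesssim k\Lambda+G$.

For (a), it remains to show that $\MM(k,R)\lesssim kd+G$. This is immediate from the same two theorems if $k=0$ or $k\ge G$. So let $1\le k<G$, and put $R'=TL/k=RG/k>R$. If $R'>T/2$, then $k\Lambda\le k\log(2G/k)\le G$, and we are done.

Otherwise, run Algorithm~\ref{alg:price} with the constant profile $R$ and $K=2k$. Stop at the end of the first round $t$ with $s_t\ge s^*:=4k+7R'$. On the remaining rounds, run a fresh copy of Algorithm~\ref{alg:spec} with budget $k$, allowance $R'$ and $\theta=1/2$.

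If the switch never happens, Theorem~\ref{thm:price} controls the abstentions. If it happens at $t$, then $s_t\ge4k\ge\sigma$. Let $M_T^f\le k$ and $x=u_t^{-1/4}$. By \eqref{eq:master},
\[
A_t-A_t^f\le(s_t+R)\Big(\frac1{2(1+x)}+\frac x2\Big)-s_t\le\frac34(s_t+R)-s_t\le-R' .
\]
By Theorem~\ref{thm:spec}, the second stage adds at most $R'$ to this difference. So $A_T\le A_T^*(k)$.

The second stage makes at most $d(3.5k+72TL/R')\lesssim kd$ mistakes. Let $t$ now denote the last round of the first stage, whether or not a switch occurs. Then $s_{t-1}<s^*$, and two uses of \eqref{eq:step} give $s_{t+1}+R\le2(s^*+R)\le8k+16R'$. Consequently,
\[
\int_0^{s_{t+1}}h\le k+2k\log\frac{8k+16R'}{k+R}\le k+2k\log\frac{24G}k\lesssim G .
\]
By \eqref{eq:mist}, the first stage makes $O(G)$ mistakes.
\end{proof}

\begin{proof}[Proof of lower bounds]
For (c), we may assume that $k\ge1$ and that $\Lambda$ is large. Let
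\[
n=\min\{d,\lceil\Lambda^2\rceil\},\qquad\Lambda'=\Lambda-\log(2\Lambda^3)>0,\qquad\ell_j=2(R+k)e^{j\Lambda'/n}\quad(0\le j\le n).
\]
Then $\ell_n=T/\Lambda^3$, so $\ell_1+\dots+\ell_n\le2T/\Lambda\le T/2$. Apply Lemma~\ref{lem:low} with all $k_j=k$. We have $z_j-z_{j-1}\ge\ell_j-\ell_{j-1}$ for every $j\ge1$, and hence
\[
\MM(k,R)\ge kn(1-e^{-\Lambda'/n})-\frac{16k}{\Lambda^2}\ge\frac{\Lambda'}\Lambda\,kn(1-e^{-\Lambda/n})-\frac{16k}{\Lambda^2},
\]
where the second step uses concavity. If $n<d$, then
\[ n(1-e^{-\Lambda/n})\ge\Lambda-\tfrac12\ge\big(1-\tfrac1{2\Lambda}\big)\,d(1-e^{-\Lambda/d}). \]
In all cases $d(1-e^{-\Lambda/d})\ge(1-1/e)\min\{d,\Lambda\}$, which is bounded away from zero. This proves (c).

It also shows that $\MM(k,R)\gtrsim k\min\{d,\Lambda\}$ once $\Lambda$ exceeds a universal constant. For smaller $\Lambda$, the same follows from $\MM(k,R)\ge k/8$.

For the term $T/R$ we use \cite[Thm.~5]{GKCS}, which states the following. Suppose that $f(x)=\dk\ne f'(x)$ for some $f,f'\in\F$ and some $x$. Then for each $\gamma\in[0,1/2]$ there are two i.i.d.\ laws such that a learner with $\E[A_T-A_T^*(0)]=r$ under the first has $\E[M_T]\ge\gamma(e^{-2\gamma r}T-r)$ under the second. The hypothesis holds here because $f_{\dk}\in\F$ and $N\ge2$. As $r\le R\le T/2$, the choice $\gamma=1/(8R)$ gives $\MM(k,R)\ge T/(32R)$. This completes (a).

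The final assertion of the theorem follows from (b) and (c).
\end{proof}

\subsection{General Profiles}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
The upper bound is Theorem~\ref{thm:price}. The lower bounds are trivial if $K=0$, so let $K\ge1$. By Lemma~\ref{lem:low}, it remains to show that $\MM(\RR)\ge\I(\RR)-71K$. Note that $T\ge4$.

We have $1/H(s)=\min_{1\le k\le K}(s+R_k)/k$. Suppose that $k$ and $k'$ attain this minimum at $s$ and at $s'>s$. Adding the two optimality inequalities gives $(s'-s)/k'\le(s'-s)/k$, and so $k'\ge k$.

Set $y_0=2K$. Given $y_j$, let $k_j$ attain the minimum at $y_j$, and put
\[
\ell_j=y_j+R_{k_j},\qquad\gamma_j=\max\Big\{\sqrt{\ell_j/T},\ \frac1{\log T}\Big\},\qquad y_{j+1}=y_j+\gamma_j\ell_j .
\]
Then $\rho_j=k_j/\ell_j=H(y_j)$ is non-increasing and at most $1/2$. Since $k_{j+1}\ge k_j$, we have $\ell_{j+1}\ge(1+\gamma_j)\ell_j$. Evaluating the $k_j$th term of $H$ at $y_{j+1}$ gives $\rho_{j+1}\ge\rho_j/(1+\gamma_j)$.

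If $\ell_0>T/64$, then $\I(\RR)\le2K+T\rho_0\le66K$, and there is nothing to prove. Otherwise, let $n$ be the last index with $\ell_n\le T/64$. From $(1+1/\log T)^n\le T$ we get $n\le2\log^2T\le d$. For $j\le n$ we have $\gamma_j\le1$, hence $\sqrt{1+\gamma_j}\ge1+\gamma_j/3$, and so
\[ \ell_j\le\sqrt T\,\gamma_j\sqrt{\ell_j}\le3\sqrt T\big(\sqrt{\ell_{j+1}}-\sqrt{\ell_j}\big). \]
Summing over $j<n$ yields
\[
\sum_{j=0}^n\ell_j\le3\sqrt{T\ell_n}+\ell_n\le\frac T2,\qquad\text{and thus}\qquad\sum_{j<n}\gamma_j^2\le\frac12+\frac n{\log^2T}\le\frac52 .
\]
For $j<n$, the bound $\rho_j-\rho_{j+1}\le\gamma_j\rho_j$ gives
\[ \int_{y_j}^{y_{j+1}}h\le\rho_j(y_{j+1}-y_j)\le\rho_{j+1}(y_{j+1}-y_j)+\gamma_j^2K . \]
Also $\int_0^{y_0}h\le2K$, and $\int_{y_n}^Th\le\gamma_nk_n+T\rho_{n+1}\le65K$. Altogether,
\[ \I(\RR)\le\sum_{j=1}^n\rho_j(y_j-y_{j-1})+70K . \]
If $n=0$ we are done. Otherwise, Lemma~\ref{lem:low} applies with $z_j=y_j$ for $j\ge1$ and $z_0=0\le y_0$. It shows that the last sum is at most $\MM(\RR)+K$.
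\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
For large $T/R$ we have $R_k+k\le T/2$. The first claim then follows from Theorem~\ref{thm:main}(a), since $k\log(T/R_k)\le B$ and $T\log(NT)/R_k\le B$.

For the second, note that $H\le B/R\le1$, so $h=H$. The ranges $[0,R]$ and $[T/e,T]$ each contribute at most $B$ to $\I(\RR)$. In between, write $s=Te^{-m}$ with $1\le m\le\log(T/R)\le B$.

The choice $k=\lfloor B/m\rfloor\ge B/(2m)$ has $R_k\le s$, so $H(s)\ge B/(4ms)$. Conversely, terms with $k\le2B/m$ are at most $2B/(ms)$. Terms with $k>2B/m$ have $R_k\ge se^{m/2}\ge sm/2$, and so obey the same bound. Hence
\[ \int_R^{T/e}h=\Theta\Big(B\int_1^{\log(T/R)}\frac{dm}m\Big)=\Theta\big(B\log\log(T/R)\big). \]
The additive errors in Theorem~\ref{thm:profile} are $O(B)$, which proves the claim.
\end{proof}

\end{document}
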